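# Looped Transformers with Layer Normalization Provably Run Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can solve classification problems posed in their prompt, and a common explanation is that their layers carry out gradient descent. The depth guarantees for this mechanism are polynomial in the inverse margin $1/\gamma$, which can be exponentially large even for Boolean features. We show that layer normalization (LN) lets a very small transformer block attain the logarithmic dependence on $1/\gamma$ known from linear programming. One head of linear attention followed by LN, with no feed-forward layer, separates every separable prompt of $n$ examples after $O(n\log(n/\gamma))$ loops. Its weights do not depend on $\gamma$. A block with two heads computes the maximum-margin classifier to accuracy $\epsilon$ in $O(\sqrt n\log(n/\gamma\epsilon))$ loops, and logarithmically many bits per activation suffice. Each loop performs one interior-point iteration. In dimension $d$, the second model has test error at most $d/(n+1)$ on every distribution with margin $\gamma$. Without LN, linear attention of any depth and width has test error $1/2-O(\log n/n)$ on some planar distribution with inverse-polynomial margin. Normalization therefore decides whether linear attention can learn halfspaces at all.

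## 1 Introduction

Transformers (Vaswani et al., 2017) can learn a new task from labeled examples in their prompt. Since the experiments of Garg et al. (2022), this ability has been studied by identifying the learning algorithms that a forward pass can execute and counting the layers they need.

For linear regression, this program has produced efficient algorithms. Attention layers can perform gradient descent (von Oswald et al., 2023; Ahn et al., 2023), and second-order iterations make the depth logarithmic in the condition number (Fu et al., 2024; Gatmiry et al., 2024). For linear classification, the corresponding parameter is the inverse margin $1/\gamma$. Bai et al. (2023) implemented gradient descent on convex losses, and Zhang and Cao (2026) obtained normalized gradient descent from looped softmax attention. The guarantees for such methods are polynomial in $1/\gamma$, even with acceleration (Ji et al., 2021). Giannou et al. (2024) asked how well transformers can implement higher-order optimization. They emulated Newton's method for regularized logistic regression, using ReLU layers whose width is polynomial in the inverse accuracy and the inverse regularization. The regularization must shrink with the margin if the minimizer is to separate the data.

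Halfspaces, however, are learnable in polynomial time, because linear programming pays only $\log(1/\gamma)$. This leaves a basic question: *can a small attention block learn arbitrary halfspaces in context, with width independent of the margin and depth logarithmic in it?* We answer it affirmatively with linear attention and layer normalization (LN) alone, and we prove that LN cannot be removed.

**Contributions.** We prove three groups of results.

- A single looped head of width $d+1$, reading the usual tokens $(x_i,y_i)$, fits every separable prompt in $O(n\log(n/\gamma))$ loops (Theorem 4.1). Its weights are diagonal and are specified by one number. The same weights serve every margin.
- A looped block with two heads and width $2d+5$ computes the hard-margin support vector machine to accuracy $\epsilon$ in $O(\sqrt n\log(n/\gamma\epsilon))$ loops (Theorem 4.2). This matches the iteration count of classical path-following methods, with one layer per iteration. The guarantee survives rounding.
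- Linear attention without LN cannot learn halfspaces, whatever its size (Theorem 4.3). With LN it attains the optimal distribution-free rate (Theorem 4.4). To our knowledge, this is the first learning problem shown to separate the two architectures at every depth and width.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $[n]=\{1,\dots,n\}$. Tuples such as $(x,y)$ are column vectors. Within one step of an iteration, we drop the step index and mark updated quantities by $+$. All constants in $O(\cdot)$ are absolute.

## 2 Related Works

**Optimization algorithms in neural networks.** Looped transformers with feed-forward layers and positional encodings can simulate a programmable computer (Giannou et al., 2023). They can therefore run a stored linear programming solver instruction by instruction. Our blocks have no feed-forward layer, positional encoding or stored program. Qian et al. (2024) simulated interior-point iterations by message-passing networks, using an inner linear solver in each iteration. Our one-head block has the sparsity pattern of the GD++ layer of von Oswald et al. (2023), with the sign of the label update reversed.

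**The role of normalization.** Akyürek et al. (2023) and Hagiwara (2026) used LN to perform division in regression constructions. Giannou et al. (2024) observed experimentally that LN changes the performance of linear attention. Wu et al. (2026) proved that a looped linear transformer with LN learns the power method, while its trained unnormalized counterpart has a slower contraction rate. We use their observation that successive normalizations collapse into one (Lemma E.1), and apply it to the context tokens as well as the query. Unnormalized linear attention is known to depend on its context only through second moments; see Vladymyrov et al. (2024) and Kumano (2026). Our lower bound starts from this fact.

**Interior-point methods.** The algorithms we realize descend from affine scaling (Dikin, 1967), projective rescaling (Karmarkar, 1984), and path following (Renegar, 1988; Nesterov and Nemirovskii, 1994). Their use for support vector machines is standard (Ferris and Munson, 2002), as is the Newton–Schulz iteration (Higham, 2008). We do not improve the complexity of linear programming. Our contribution is to show that a whole iteration, including the maintenance of the inverse Hessian, fits into one normalized attention layer.

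## 3 Preliminaries

This section describes the classification task and then the architecture.

### 3.1 In-context Learning of Halfspaces

**Definition 3.1.** A prompt consists of $n\ge2$ examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and a query $x\in\mathbb R^d$. Put $z_i=y_ix_i$. The margin of the prompt is
$$\gamma^\star=\max_{\|w\|=1}\min_{i\in[n]}w^\top z_i .$$
When $\gamma^\star>0$, the maximizer is unique. We call it the maximum-margin direction and denote it by $w^\star$.

**Assumption 3.2.** The prompt satisfies (A1) $\|x_i\|\le1$ for all $i$, and (A2) $\gamma^\star\ge\gamma>0$.

The examples may be arbitrarily ill-conditioned and need not span $\mathbb R^d$. Finding a separator is the homogeneous form of linear programming, to which the general problem reduces (see Dunagan and Vempala, 2008).

**Example 3.3.** Suppose each $2^b\sqrt d\,x_i$ has integer entries in $[-2^b,2^b]$. If the examples are strictly separable, Cramer's rule and Hadamard's inequality give $\gamma^\star\ge(2^b\sqrt d)^{-(d+2)}$. Thus $\log(1/\gamma^\star)$ is polynomial in $d$ and $b$. The margin itself can be exponentially small in $d$, even for Boolean features (Håstad, 1994).

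A distribution *has margin $\gamma$* if, for some unit vector $w$, almost every example satisfies $\|x\|\le1$ and $y\,w^\top x\ge\gamma$. The *test error* of a model is its probability of mislabeling the query when the $n$ examples and the query are independent draws.

### 3.2 Transformer Architecture

**Self-attention layer.** The columns of a matrix $E$ are context tokens $e_1,e_2,\dots$, followed by one query token. As in Ahn et al. (2023), tokens attend only to the context. Let $S(E)=\sum_je_je_j^\top$, with the sum over context tokens. A layer with $H$ linear attention heads is
$$\mathrm{TF}(E)=\mathrm{LN}\Big(GE+\sum_{k=1}^HV_k\,S(E)\,W_kE\Big).\tag{1}$$
Here LN maps each column $e$ to $e/\|e\|$, with $\mathrm{LN}(0)=0$, and $G$ is positive and diagonal.

This is the usual residual block followed by RMSNorm with a gain (Zhang and Sennrich, 2019). Indeed, in the variable $GE$, the skip connection is the identity and $G$ multiplies the output of the normalization. The remaining factors $G^{-1}$ are absorbed into $V_k$ and $W_k$.

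**Looped $L$-layer transformer.** Given an embedded prompt $E$, set $E^{(0)}=\mathrm{LN}(E)$ and $E^{(\ell+1)}=\mathrm{TF}(E^{(\ell)})$, with the same weights in every loop. The output $\hat y_L(x)$ is a fixed coordinate of the query token in $E^{(L)}$. Its sign is the predicted label.

## 4 Main Result

We begin with the one-head block and then give a faster block that maximizes the margin. Finally, we compare the test errors attainable with and without LN.

### 4.1 One Looped Head Fits Every Separable Prompt

For $\eta>0$, embed the examples as $(\eta x_i,y_i)$ and the query as $(\eta x,0)$. Read the output from the last coordinate, and use
$$G=\begin{pmatrix}\frac32I_d&0\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}-\frac1{2\eta}I_d&0\\0&1\end{pmatrix},\qquad W=\begin{pmatrix}I_d&0\\0&0\end{pmatrix}.\tag{2}$$

**Theorem 4.1.** Let Assumption 3.2 hold and let $0<\eta\le1/(250n)$. The model (2) has the following properties.

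1. **Linear classifier.** For every $L$ there is a vector $w_L$, independent of the query, such that $\hat y_L(x)$ is a positive multiple of $w_L^\top x$.
2. **Separation.** For every $L\ge(2/\eta)\log(4n/\gamma)$ and every $i\in[n]$,
$$y_i\,w_L^\top x_i\ge1\qquad\text{and}\qquad y_i\,\hat y_L(x_i)\ge1-4\eta .$$

Appendix A contains the proof. With the largest allowed $\eta$, any $L\ge500\,n\log(4n/\gamma)$ suffices. The mechanism is the following.

> *LN divides each example by its own slack. Attention then sums the gradient and the Hessian of the logarithmic barrier.*

To make this precise, we claim that after $\ell$ loops the token of $(x,y)$ equals
$$\mathrm{LN}\big(\sqrt\eta\,A_\ell x,\ y+w_\ell^\top x\big),\qquad A_0=\sqrt\eta\,I,\quad w_0=0,\tag{3}$$
where $y=0$ for the query. Suppose this holds at the current step, and define
$$s_i=1+w^\top z_i,\quad u_i=\frac{Az_i}{s_i},\quad\omega_i=\frac1{1+\eta\|u_i\|^2},\quad C=\sum_i\omega_iu_iu_i^\top,\quad m=\sum_i\omega_iu_i .$$
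Lemma A.1 shows that the slacks $s_i$ stay positive. The $i$-th token is therefore $y_i\sqrt{\omega_i}(\sqrt\eta\,u_i,1)$, and
$$G+V\,S(E)\,W=\begin{pmatrix}\frac12(3I-C)&0\\ \sqrt\eta\,m^\top&1\end{pmatrix}.$$
By Lemma E.1, (3) holds at the next step with
$$A^+=\tfrac12(3I-C)A,\qquad w^+=w+\eta A^\top m.\tag{4}$$

The weights $\omega_i$ are close to one. The first update is a Newton–Schulz step, which moves $A^\top A$ toward the inverse Hessian of $-\sum_i\log s_i$. The second is then a damped Newton step on this barrier. Since the Hessian may be singular, $C$ need never approach $I$. The proof therefore tracks the error of the preconditioner along a single vector determined by $w^\star$.

### 4.2 Two Looped Heads Compute the Maximum-margin Classifier

The next block also uses *registers*, which are extra context tokens whose initial values do not depend on the data.

**Theorem 4.2.** Fix $n$, $d$ and $\gamma,\epsilon\in(0,1]$. There are a two-head layer (1) of width $2d+5$, a linear embedding of $(x,y)$, a set of $d+1$ registers, and a number of loops
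$$L=O\Big(\sqrt n\,\log\frac n{\gamma\epsilon}\Big)$$
such that the following hold for every prompt satisfying Assumption 3.2.

1. **Maximum margin.** The output $\hat y_L(x)$ is a positive multiple of $w_L^\top x$, where $w_L$ is independent of the query and
$$\big\|w_L/\|w_L\|-w^\star\big\|\le\epsilon .$$
2. **Stability.** There is a tolerance $\delta=(\gamma\epsilon/nd)^{O(1)}$ with the following property. Suppose every token of every $E^{(\ell)}$ is perturbed by an arbitrary vector of norm at most $\delta$ before it is used. Then the predicted label is $\operatorname{sign}(w^{\star\top}x)$ whenever $|w^{\star\top}x|\ge2\epsilon\|x\|>0$.

All weights have magnitude $(n/\gamma\epsilon)^{O(1)}$.

The explicit weights and the proof are in Appendix B. By the second statement, tokens can be stored with $O(\log(nd/\gamma\epsilon))$ bits per coordinate. Compared with the guarantees for gradient-based constructions, the dependence on $1/\gamma$ and $1/\epsilon$ improves from polynomial to logarithmic, at the cost of a factor $\sqrt n$. Compared with Giannou et al. (2024), the width depends on neither parameter.

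### 4.3 Comparison between Transformers with and without LN

#### 4.3.1 Transformer without LN

We allow the unnormalized model much more freedom than our constructions use. An *unnormalized linear transformer* is any stack of layers (1) with LN deleted. Its depth, width and number of heads are arbitrary. The weights may differ between layers, $G$ may be any matrix, and each layer may add a common bias to all tokens. The examples are embedded by a common map that is affine in $x$ for each label. Any fixed registers, any measurable query embedding, and any measurable readout of the final query token are allowed.

**Theorem 4.3.** Let $d=2$. For every $n$ and every unnormalized linear transformer, the following hold.

1. **Constant margin.** Some distribution with margin $1/8$ gives test error at least $1/896$.
2. **Inverse-polynomial margin.** Some distribution with margin $n^{-5}/10$ gives test error at least $1/2-O(\log n/n)$.

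The proof, in Appendix C, allows the weights to depend on $n$. The bounds therefore apply to the outcome of any training procedure.

#### 4.3.2 Transformer with LN

**Theorem 4.4.** Take the model of Theorem 4.2 with $\epsilon=\gamma/2$, so that $L=O(\sqrt n\log(n/\gamma))$. On every distribution with margin $\gamma$, its test error is at most $d/(n+1)$. This remains true under the perturbations allowed in that theorem.

The proof is in Appendix D. For $2\le d\le n$ and $\gamma\le d^{-1/2}$, no learner improves this rate by more than a constant factor (Haussler et al., 1994). By Example 3.3, one model with $O(\sqrt n\,(db+d\log d+\log n))$ loops attains it on all strictly separable distributions over $b$-bit features.

On the distributions of Theorem 4.3(2), a block of width nine with LN has error at most $2/(n+1)$ after $O(\sqrt n\log n)$ loops. Without LN, the worst-case error on these distributions tends to that of a coin toss.

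## 5 Conclusions and Limitations

Linear attention followed by LN can perform one interior-point iteration per layer. This gives in-context learners for halfspaces whose width is independent of the margin and whose depth is logarithmic in it. Without LN, the same architecture cannot learn halfspaces at any size.

Our upper bounds are explicit constructions, and we do not prove that training finds them. They concern separable data and attention over the whole context. The lower bound does not cover softmax attention, nonlinear feed-forward layers or positional encodings. We leave open whether a comparably simple block can replace the factor $\sqrt n$ by a polynomial in $d$ and $\log n$.

## Appendix A: Proof of Theorem 4.1

The argument has three steps.

1. We show that the slacks stay positive and that $C$ follows a perturbed Newton–Schulz iteration.
2. We construct a potential that contracts in every loop.
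3. We deduce that all slacks grow exponentially.

Put $\kappa=\eta\sqrt n$, so that $\eta\le\kappa\le1/250$ and $\kappa^2\le\eta/250$. Write
$$D=I-C,\qquad N=I+D/2,\qquad\xi_i=\eta\,m^\top u_i,\qquad\varphi(t)=t^2(3+t)/4 .$$
By (4), $s_i^+=s_i(1+\xi_i)$ and $u_i^+=Nu_i/(1+\xi_i)$.

**Lemma A.1.** At every step, $A$ is invertible, all $s_i$ are positive, and $\sum_iu_iu_i^\top\preceq(1+7\kappa)I$. Moreover,
$$\|u_i\|^2\le2,\quad\frac1{1+2\eta}\le\omega_i\le1,\quad\|m\|\le\sqrt{2n},\quad|\xi_i|\le2\kappa,\quad\|D^+-\varphi(D)\|\le7\kappa .$$

*Proof.* The first three assertions hold initially, since $\sum_iu_iu_i^\top\preceq\eta nI$. Suppose they hold at the current step. The matrix with columns $u_i$ then has norm at most $\sqrt2$, which gives the first four displayed bounds. In particular $s_i^+>0$.

The eigenvalues of $D$ lie in $[-7\kappa,1]$. Hence $N$ is invertible, and Lemma E.3 gives $0\preceq NCN=I-\varphi(D)\preceq I$. It follows that
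$$\sum_iu_i^+u_i^{+\top}=\sum_i\frac{\omega_iNu_iu_i^\top N}{\omega_i(1+\xi_i)^2}\preceq\frac{1+2\kappa}{(1-2\kappa)^2}\,NCN\preceq(1+7\kappa)I,$$
which closes the induction.

Finally, $C^+$ is obtained from $NCN=\sum_i\omega_iNu_iu_i^\top N$ by multiplying the $i$-th term by $\omega_i^+/(\omega_i(1+\xi_i)^2)$. This factor lies between $(1+2\kappa)^{-3}$ and $(1+2\kappa)(1-2\kappa)^{-2}$, so it is within $7\kappa$ of one. Thus $\|C^+-NCN\|\le7\kappa$. ∎

Now define
$$v=A^{-\top}w^\star,\qquad\psi=\sum_iv^\top u_i=\sum_i\frac{w^{\star\top}z_i}{s_i},\qquad\rho=\|Dv\| .$$
Every term of $\psi$ is positive.

**Lemma A.2.** The potential $\Phi=\psi+10\kappa\rho$ satisfies $\Phi^+\le(1-\eta/2)\Phi$.

*Proof.* Since $|\xi_i|\le2\kappa$ and $0\le1-\omega_i\le2\eta\le2\kappa$,
$$\frac1{1+\xi_i}\le1-\xi_i+5\kappa^2\le1-\omega_i\xi_i+9\kappa^2 .$$
Multiply by $v^\top u_i>0$ and sum over $i$ to get $\psi^+\le(1+9\kappa^2)\psi-\eta\,m^\top Cv$. Also
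$$m^\top Cv=m^\top v-m^\top Dv\ge(1-2\eta)\psi-\sqrt{2n}\,\rho .$$
Therefore
$$\psi^+\le(1-\eta+11\kappa^2)\psi+2\kappa\rho.\tag{5}$$

Next, $Cv=\sum_i\omega_i(v^\top u_i)u_i$ has norm at most $\sqrt2\,\psi$, so $\|v\|\le\sqrt2\,\psi+\rho$. We have $v^+=N^{-1}v$ and $\|N^{-1}\|\le1.02$. For $t\in[-7\kappa,1]$,
$$\Big|\frac{\varphi(t)}{1+t/2}\Big|=|t|\cdot\frac{|t|(3+t)}{2(2+t)}\le\frac23|t| .$$
Hence $\|\varphi(D)N^{-1}v\|\le\frac23\rho$, and Lemma A.1 gives
$$\rho^+\le\tfrac23\rho+7.14\,\kappa(\sqrt2\,\psi+\rho)\le0.7\rho+11\kappa\psi.\tag{6}$$
Combining (5) and (6),
$$\Phi^+\le(1-\eta+121\kappa^2)\psi+0.9\cdot10\kappa\rho .$$
The claim follows from $121\kappa^2\le\eta/2$ and $0.9\le1-\eta/2$. ∎

*Proof of Theorem 4.1.* The first statement follows from (3). For the second, initially $\psi\le n$ and $\rho\le\|v\|=\eta^{-1/2}$. Thus $\Phi_0\le n+10\sqrt{\eta n}\le2n$. After $L$ loops, Lemma A.2 gives
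$$\gamma/s_i\le\psi\le2n\,e^{-\eta L/2}\le\gamma/2 .$$
So $s_i\ge2$ and $w_L^\top z_i=s_i-1\ge s_i/2\ge1$. By (3),
$$y_i\,\hat y_L(x_i)=\frac{s_i-1}{\sqrt{\eta s_i^2\|u_i\|^2+(s_i-1)^2}}\ge\frac1{\sqrt{1+8\eta}}\ge1-4\eta.\qquad∎$$

## Appendix B: Proof of Theorem 4.2

The argument has four steps.

1. We express $w^\star$ through a projection onto a cone.
2. We analyze an inexact path-following method for this projection.
3. We realize one iteration by one layer.
4. We bound the effect of perturbing the tokens.

Set
$$c=10^{-3},\quad h=\frac c{\sqrt n},\quad L=\Big\lceil\frac{\log(8/h\gamma\epsilon)}{\log(1+h)}\Big\rceil,\quad R=(1+h)^L,\quad\sigma=\frac c{nR^2}.$$
Then $8/(h\gamma\epsilon)\le R\le16/(h\gamma\epsilon)$. Let $f_1,\dots,f_{d+1}$ be the standard basis of $\mathbb R^{d+1}$. Write $f=f_{d+1}$ and $a_i=(hz_i,1)$.

### B.1 Reduction to a Projection

The following is a version of the classical reduction for least-distance problems (Lawson and Hanson, 1974).

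**Lemma B.1.** Let $g=h\gamma^\star$. The projection of $-f$ onto the cone $\{\theta:a_i^\top\theta\ge0\text{ for all }i\}$ is
$$\theta^\star=\frac g{1+g^2}\,(w^\star,-g).$$

*Proof.* A point $\theta=(w,\beta)$ of the cone satisfies $\beta\ge-g\|w\|$. Hence
$$\|\theta+f\|^2\ge\|w\|^2+\max\{1-g\|w\|,0\}^2\ge\frac1{1+g^2}.$$
The stated point lies in the cone and attains this bound. ∎

### B.2 Inexact Path Following

We follow the minimizer of $\frac\lambda2\|\theta+f\|^2-\sum_i\log(a_i^\top\theta)$ as $\lambda$ grows. For a state $(A,\theta,\lambda)$, define
$$s_i=a_i^\top\theta,\quad u_i=\frac{Aa_i}{s_i},\quad C=\sum_iu_iu_i^\top+\lambda AA^\top,\quad r=\sum_iu_i-\lambda A(\theta+f).$$
Call the state *centered* if $A$ is invertible, all $s_i>0$, $\|C-I\|\le20c$ and $\|r\|\le4c$.

We start from
$$A_0=\sqrt{2/n}\,\operatorname{diag}(I_d,1/\sqrt3),\qquad\theta_0=f,\qquad\lambda_0=n/2 .$$
Given a symmetric matrix $\widehat C$ and a vector $\hat r$, the update is
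$$A^+=NA,\quad N=\tfrac12(3I-\widehat C),\qquad\theta^+=\theta+A^\top\hat r,\qquad\lambda^+=(1+h)^2\lambda.\tag{7}$$

**Lemma B.2.** The initial state is centered. If a state is centered, $\|\widehat C-C\|\le c$ and $\|\hat r-r\|\le c$, then the next state is centered.

*Proof.* Initially $s_i=1$ and $A_0(nff^\top+\lambda_0I)A_0=I$. Since $\|a_ia_i^\top-ff^\top\|\le h+h^2$, we get $\|C-I\|\le2(h+h^2)\le20c$. Also $r=A_0\sum_i(hz_i,0)$ has norm at most $\sqrt2\,c$.

For the step, put $\xi_i=u_i^\top\hat r$. We have $\|u_i\|\le1.01$, $\|\hat r\|\le5c$, $\|N\|\le1.02$, and
$$\sum_i\xi_i^2\le\hat r^\top C\hat r\le(5.1c)^2 .$$
Thus $s_i^+=s_i(1+\xi_i)>0$. Since $\|\widehat C-I\|\le21c$, the matrix $N$ is invertible.

We have $C^+=NC'N$, where
$$C'=\sum_i\frac{u_iu_i^\top}{(1+\xi_i)^2}+(1+h)^2\lambda AA^\top .$$
Each positive semidefinite summand of $C$ is multiplied by a factor within $10.3c$ of one. Hence $\|C'-C\|\le11c$ and $\|C'-\widehat C\|\le12c$. Applying Lemma E.3 to $\widehat C$,
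$$\|C^+-I\|\le(21c)^2+1.02^2\cdot12c\le20c .$$

Next let $m'=\sum_iu_i/(1+\xi_i)$, which has norm at most $1.03\sqrt n$. The identity $1/(1+\xi)=1-\xi+\xi^2/(1+\xi)$ gives
$$r':=m'-\lambda A(\theta^++f)=r-C\hat r+\sum_i\frac{\xi_i^2}{1+\xi_i}\,u_i .$$
So $\|r'\|\le c+100c^2+27c^2\le1.2c$. Finally,
$$r^+=N\big[(1+h)^2r'-(2h+h^2)m'\big],$$
and $h\sqrt n=c$ yields $\|r^+\|\le1.02\,(1.21c+2.1c)\le4c$. ∎

**Lemma B.3.** If the state after $\ell$ steps is centered, then
$$\|\theta-\theta^\star\|\le2(1+h)^{-\ell},\quad\|\theta+f\|\le3,\quad\|A\|^2\le\frac{1.02}\lambda,\quad\|A^{-1}\|^2\le2(\lambda+32\lambda^2).$$

*Proof.* The bound on $\|A\|$ follows from $\lambda AA^\top\preceq C$.

Set $\tilde\theta=\theta+A^\top C^{-1}r$ and $\zeta_i=u_i^\top C^{-1}r$. Then $\|C^{-1}r\|\le5c$ and $|\zeta_i|\le5.1c$. Since $a_i^\top\tilde\theta=s_i(1+\zeta_i)>0$, the point $\tilde\theta$ lies in the cone. Moreover,
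$$\lambda(\tilde\theta+f)=\sum_i\frac{1-\zeta_i}{s_i}\,a_i,\tag{8}$$
as one checks by multiplying both sides by $A$. Using $a_i^\top\theta^\star\ge0$, we obtain
$$\lambda\langle\tilde\theta+f,\tilde\theta-\theta^\star\rangle\le\sum_i(1-\zeta_i^2)\le n .$$
Because $\theta^\star$ is the projection of $-f$, we also have $\langle\theta^\star+f,\tilde\theta-\theta^\star\rangle\ge0$. Hence
$$\|\tilde\theta-\theta^\star\|\le\sqrt{n/\lambda}=\sqrt2\,(1+h)^{-\ell}.$$
Together with $\|\tilde\theta-\theta\|\le0.01/\sqrt\lambda$, this proves the first bound.

The cone contains $0$, so $\|\theta^\star+f\|\le1$. Thus $\theta+f$ and $\tilde\theta+f$ both have norm at most $3$. The last coordinate of (8) now gives $\sum_i1/s_i\le4\lambda$. The bound on $A^{-1}$ follows from $\|a_i\|^2\le2$ and
$$\tfrac12A^{-1}A^{-\top}\preceq A^{-1}CA^{-\top}=\lambda I+\sum_ia_ia_i^\top/s_i^2.\qquad∎$$

### B.3 Construction of the Layer

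Write a token as $e=(p,q,p',q',\tau)$, with $p,p'\in\mathbb R^{d+1}$ and scalars $q,q',\tau$. The output coordinate is $q$. To a state $(A,\theta,\lambda)$ we associate the vectors
$$\begin{aligned}&\big(\sigma Ab,\ \theta^\top b,\ 0,\ 0,\ 0\big),\quad b=(hx,y),&&\text{for an example, or the query with }y=0,\\&\big(0,\ 0,\ \sigma Af_j,\ \sigma f_j^\top(\theta+f),\ \lambda^{-1/2}\big)&&\text{for register }j\in[d+1].\end{aligned}\tag{9}$$
The embedding is (9) at the initial state. It is linear in $(x,y)$, and the registers do not depend on the data.

Define the linear functions $k(e)=p+p'$ and $\nu(e)=q/\sigma-q'/\sigma^2$. For a context token $\bar e$ and a token $e=(p,q,p',q',\tau)$, specify the weights by
$$\begin{aligned}\bar e^\top W_1e&=k(\bar e)^\top p,&V_1\bar e&=\big(-k(\bar e)/2\sigma^2,\ \nu(\bar e)/\sigma,\ 0,\ 0,\ 0\big),\\ \bar e^\top W_2e&=k(\bar e)^\top p',&V_2\bar e&=\big(0,\ 0,\ -k(\bar e)/2\sigma^2,\ \nu(\bar e),\ 0\big),\end{aligned}$$
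and $G=\operatorname{diag}\big(\frac32I,1,\frac32I,1,\frac1{1+h}\big)$. All weights have magnitude at most $\sigma^{-3}$.

For any context tokens whatsoever, put
$$\widehat C=\sigma^{-2}\sum_{\bar e}k(\bar e)k(\bar e)^\top,\qquad\hat r=\sum_{\bar e}\nu(\bar e)\,k(\bar e).\tag{10}$$
Before normalization, the layer applies to every token the linear map
$$(p,q,p',q',\tau)\mapsto\Big(Np,\ q+\sigma^{-1}\hat r^\top p,\ Np',\ q'+\hat r^\top p',\ \frac\tau{1+h}\Big).\tag{11}$$
This map sends the vectors (9) of a state to those of its update (7).

**Lemma B.4.** Suppose the state after $\ell\le L$ steps is centered and the context tokens are the normalizations of (9). Then $\|\widehat C-C\|\le c/2$ and $\|\hat r-r\|\le c/2$.

*Proof.* Let $U$ have the columns $u_1,\dots,u_n$, followed by those of $\sqrt\lambda A$. Let $\mu=(1,\dots,1,-\sqrt\lambda(\theta+f))$. Then $C=UU^\top$ and $r=U\mu$.

Substituting the normalized tokens into (10) gives $\widehat C=U\Omega U^\top$ and $\hat r=U\Omega\mu$. Here $\Omega$ is diagonal, with entries
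$$\frac1{1+\sigma^2\|u_i\|^2}\qquad\text{and}\qquad\frac1{1+\sigma^2\lambda\|Af_j\|^2+\sigma^2\lambda\,(f_j^\top(\theta+f))^2}.$$
Lemma B.3 and $\lambda\le nR^2/2$ give $\|I-\Omega\|\le6\sigma^2nR^2$ and $\|\mu\|^2\le6nR^2$. Both errors are therefore at most $15\sigma^2n^{3/2}R^3\le15c^2\le c/2$. ∎

### B.4 Accuracy and Stability

*Proof of Theorem 4.2.* Without perturbations, Lemmas E.1, B.2 and B.4 show by induction that the states up to step $L$ are centered and that the tokens are the normalizations of (9).

Write $\theta_L=(w_L,\beta_L)$. By (9), the output is a positive multiple of $w_L^\top x$. By Lemmas B.1 and B.3, $w_L$ is within $2/R\le h\gamma\epsilon/4$ of a positive multiple of $w^\star$ whose norm is at least $h\gamma/2$. Hence $\|w_L\|\ge h\gamma/4$, and inequality (12) below gives the first statement.

Now allow perturbations. Each layer still acts by (11), with $\widehat C$ and $\hat r$ computed from the perturbed context. Define the states by (7) with these values. The product $M_\ell$ of the first $\ell$ maps (11) sends the embedded tokens to the vectors (9) of the $\ell$-th state. Explicitly, it sends $(p,q,p',q',\tau)$ to
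$$\Big(A_\ell A_0^{-1}p,\ \ q+\sigma^{-1}(\theta_\ell-\theta_0)^\top A_0^{-1}p,\ \ A_\ell A_0^{-1}p',\ \ q'+(\theta_\ell-\theta_0)^\top A_0^{-1}p',\ \ (1+h)^{-\ell}\tau\Big).$$

Let $P=nd/(\gamma\epsilon)$, and suppose the states up to step $\ell\le L$ are centered. By Lemma B.3, the block triangular matrices $M_0,\dots,M_\ell$ and their inverses have norm $P^{O(1)}$. By Lemma E.2, each perturbed token is within $P^{O(1)}\delta$ of the normalization of (9). This changes the sums (10) by at most $P^{O(1)}\delta$.

These exponents are absolute and do not depend on $\ell$. So a choice $\delta=P^{-O(1)}$ makes the change in (10) at most $c/2$ and the token error at most $\epsilon/4$. Lemmas B.4 and B.2 then show that the next state is centered. By induction all states up to step $L$ are centered, and the bounds on $w_L$ still hold.

Finally, suppose $|w^{\star\top}x|\ge2\epsilon\|x\|>0$. Then $w_L^\top x$ has the sign of $w^{\star\top}x$ and magnitude at least $\epsilon\|w_L\|\|x\|$. Since $\sigma\|A_L\|\le2/R\le\|w_L\|$, the $q$-coordinate of the normalized query vector (9) has magnitude at least $\epsilon/2$. An error of $\epsilon/4$ cannot change its sign. ∎

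## Appendix C: Proof of Theorem 4.3

We first reduce the model to a function of six statistics and then give two families of distributions. All features have the form $x=(t,1)/\sqrt{10}$ with $|t|\le3$, so that thresholds in $t$ are homogeneous halfspaces.

**Lemma C.1.** The prediction of an unnormalized linear transformer is a function of the query and of
$$\mathcal M=\Big(\sum_{i:\,y_i=y}t_i^{\,j}\Big)_{y=\pm1,\ j=0,1,2}.$$

*Proof.* The embedding is affine in $t$ for each label, and the registers are fixed. Hence $\mathcal M$ determines the initial context sums $\sum_je_j$ and $\sum_je_je_j^\top$. A layer applies one affine map to all tokens, and these sums determine that map. They therefore determine the corresponding sums at the next layer. By induction, $\mathcal M$ determines every map applied to the query. ∎

In both parts below we bound the test error averaged over a random distribution. Some distribution in the family then has at least that error.

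*Proof of part 1.* Choose a probability vector on $\{-3,\dots,3\}$ uniformly from the simplex. Label each $t\ne0$ by its sign, and label $t=0$ by one fair sign $\varsigma$, fixed for the distribution. The separator $(1,\varsigma/2)$ shows that the margin is at least $1/\sqrt{50}>1/8$.

Under this prior, the seven sample counts are uniform over their $\binom{n+6}6$ possible values. If $k$ examples lie at $0$, the query lies at $0$ with conditional probability $(k+1)/(n+7)$. Consider the following two groups of eight examples.

| | Positive examples | Negative examples |
|---|---|---|
| $\varsigma=+1$ | $0,\ 2,\ 2,\ 2$ | $-1,\ -1,\ -1,\ -3$ |
| $\varsigma=-1$ | $1,\ 1,\ 1,\ 3$ | $0,\ -2,\ -2,\ -2$ |

Both groups have moments $(4,6,12)$ in the positive class and $(4,-6,12)$ in the negative class.

Take $k$ copies of either group, together with the same $n-8k$ further examples at nonzero positions. This gives $\binom{n-8k+5}5$ disjoint pairs of outcomes for $\varsigma$ and the counts. Within a pair, $\mathcal M$ is the same and the label of $0$ differs. By Lemma C.1, the model mislabels $0$ in at least one of the two outcomes. The average error is therefore at least
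$$\frac1{2(n+7)\binom{n+6}6}\sum_{0\le k\le n/8}(k+1)\binom{n-8k+5}5 .$$

The sum counts the nonnegative integer solutions of $8j_1+8j_2+j_3+\dots+j_8=n$. It is at least $\binom{n+7}7/64$. Indeed, from any way of writing $n$ as an ordered sum of eight nonnegative integers, divide the first two by $8$ and add the remainders to the third. This map is at most $64$-to-one. Since $(n+7)\binom{n+6}6=7\binom{n+7}7$, the error is at least $1/(2\cdot7\cdot64)=1/896$. ∎

*Proof of part 2.* We may assume that $n$ is large. Choose $k$ uniformly from $[n]$, and generate each example as follows. Its label $y$ is a fair sign. With probability $\pi=6\log n/n$ it is *far*, and $yt$ is uniform on $[1,2]$. Otherwise it is *near*, and $t=(k+y/2)n^{-5}$. The separator $(1,-kn^{-5})$ gives margin at least $n^{-5}/10$.

We first show that two far examples hide a small shift of the moments. Let $t_1,t_2$ be independent and uniform on $[1,2]$. The pair $(T,Q)=(t_1+t_2,\ t_1^2+t_2^2)$ has density $1/\Delta$ on its range, where $\Delta=\sqrt{2Q-T^2}=|t_1-t_2|$. With probability $1-O(1/n)$, we have $\Delta\ge1/n$ and both points are at least $1/n$ from the endpoints. On this event, shifting $(T,Q)$ by $O(n^{-3})$ changes $\Delta$ by $O(n^{-2})$. The shifted pair stays in the range, and the density changes by a factor $1+O(1/n)$. Such a shift thus changes the law of $(T,Q)$ by $O(1/n)$ in total variation. The same holds for the negative class.

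Let $\mathcal M_0$ be the statistics obtained by moving every near example to $t=0$ while keeping its label. Then $\mathcal M_0$ is independent of $k$ and the labeled query.

With probability $1-O(1/n)$, each class has at least two far examples. On this event, condition on everything except the positions of the first two far examples in each class. The difference $\mathcal M-\mathcal M_0$ is then a fixed vector of norm $O(n^{-3})$ whose count coordinates vanish. By the shift estimate, replacing $\mathcal M$ by $\mathcal M_0$ changes the error probability by $O(1/n)$.

For a near query, the cases $(k,y)=(j,+1)$ and $(j+1,-1)$ are equally likely and give the same position, for each $j\in[n-1]$. A prediction based on $\mathcal M_0$ and this position therefore errs with probability at least $(n-1)/2n$. The average test error is at least
$$(1-\pi)\frac{n-1}{2n}-O(1/n)=\frac12-O\Big(\frac{\log n}n\Big).\qquad∎$$

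## Appendix D: Proof of Theorem 4.4

*Proof.* We use the classical leave-one-out argument (Vapnik, 1998). Consider all $n+1$ labeled points, including the query. Their maximum-margin direction is proportional to the minimizer of $\|w\|^2$ subject to $w^\top z_i\ge1$.

By the optimality conditions and Carathéodory's theorem for cones, this minimizer is a nonnegative combination of at most $d$ vectors $z_i$ whose constraints are tight. Deleting any other point preserves the optimality conditions. So at most $d$ points change the minimizer when deleted. By exchangeability, the query is such a point with probability at most $d/(n+1)$.

Otherwise, the direction $w^\star$ of the prompt is also the maximum-margin direction of all $n+1$ points. The labeled query then satisfies $y\,w^{\star\top}x\ge\gamma\ge2\epsilon\|x\|>0$. By Theorem 4.2(2), it is classified correctly. ∎

## Appendix E: Auxiliary Lemmas

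Let $B_0,B_1,\dots$ be square matrices, and put $M_0=I$ and $M_\ell=B_{\ell-1}\cdots B_0$. In our applications, $B_\ell=G+\sum_kV_kS(E^{(\ell)})W_k$. The triangle inequality gives, for nonzero $a$ and $b$,
$$\|\mathrm{LN}(a)-\mathrm{LN}(b)\|\le2\|a-b\|/\|a\|.\tag{12}$$

**Lemma E.1** (cf. Wu et al., 2026)**.** If $e^{(0)}=\mathrm{LN}(e)$ and $e^{(j+1)}=\mathrm{LN}(B_je^{(j)})$, then $e^{(\ell)}=\mathrm{LN}(M_\ell e)$.

*Proof.* Apply $\mathrm{LN}(B\,\mathrm{LN}(a))=\mathrm{LN}(Ba)$ repeatedly. ∎

**Lemma E.2.** In Lemma E.1, let $e\ne0$, and suppose each $e^{(j)}$ is perturbed by a vector of norm at most $\delta<1$ before it is used. If $M_0,\dots,M_\ell$ have condition number at most $K$, then the perturbed $e^{(\ell)}$ is within $(2K^2\ell+1)\delta$ of $\mathrm{LN}(M_\ell e)$.

*Proof.* Write the $j$-th perturbed vector as $b_j+\delta_j$, where $b_j$ is the unit vector produced by LN. Put $g_j=\mathrm{LN}(M_\ell M_j^{-1}b_j)$. Then $g_0=\mathrm{LN}(M_\ell e)$, $g_\ell=b_\ell$, and $g_{j+1}=\mathrm{LN}(M_\ell M_j^{-1}(b_j+\delta_j))$. By (12), $\|g_{j+1}-g_j\|\le2K^2\delta$. Sum over $j$ and add the last perturbation. ∎

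**Lemma E.3** (Newton–Schulz identity)**.** Let $C$ be symmetric, $D=I-C$ and $N=(3I-C)/2$. Then $NCN=I-\varphi(D)$, where $\varphi(t)=t^2(3+t)/4$. Moreover, $0\le\varphi(t)\le t^2$ for $|t|\le1$.

*Proof.* The matrices commute, and $(1-t)(1+t/2)^2=1-\varphi(t)$. The bounds follow from $0\le(3+t)/4\le1$. ∎

## References

- Ahn, K., Cheng, X., Daneshmand, H. and Sra, S. (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*.
- Akyürek, E., Schuurmans, D., Andreas, J., Ma, T. and Zhou, D. (2023). What learning algorithm is in-context learning? Investigations with linear models. *ICLR*.
- Bai, Y., Chen, F., Wang, H., Xiong, C. and Mei, S. (2023). Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*.
- Dikin, I. I. (1967). Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady* 8.
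- Dunagan, J. and Vempala, S. (2008). A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming* 114.
- Ferris, M. C. and Munson, T. S. (2002). Interior-point methods for massive support vector machines. *SIAM Journal on Optimization* 13.
- Fu, D., Chen, T.-Q., Jia, R. and Sharan, V. (2024). Transformers learn to achieve second-order convergence rates for in-context linear regression. *NeurIPS*.
- Garg, S., Tsipras, D., Liang, P. and Valiant, G. (2022). What can transformers learn in-context? A case study of simple function classes. *NeurIPS*.
- Gatmiry, K., Saunshi, N., Reddi, S. J., Jegelka, S. and Kumar, S. (2024). On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.
- Giannou, A., Rajput, S., Sohn, J., Lee, K., Lee, J. D. and Papailiopoulos, D. (2023). Looped transformers as programmable computers. *ICML*.
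- Giannou, A., Yang, L., Wang, T., Papailiopoulos, D. and Lee, J. D. (2024). How well can transformers emulate in-context Newton's method? arXiv:2403.03183.
- Hagiwara, K. (2026). In-context learning of closed form solution to simple linear regression task using transformer with linear self-attention. arXiv:2607.15819.
- Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics* 7.
- Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115.
- Higham, N. J. (2008). *Functions of Matrices: Theory and Computation*. SIAM.
- Ji, Z., Srebro, N. and Telgarsky, M. (2021). Fast margin maximization via dual acceleration. *ICML*.
- Karmarkar, N. (1984). A new polynomial-time algorithm for linear programming. *Combinatorica* 4.
- Kumano, S. (2026). Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754.
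- Lawson, C. L. and Hanson, R. J. (1974). *Solving Least Squares Problems*. Prentice-Hall.
- Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- Qian, C., Chételat, D. and Morris, C. (2024). Exploring the power of graph neural networks in solving linear optimization problems. *AISTATS*.
- Renegar, J. (1988). A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming* 40.
- Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley.
- Vaswani, A., et al. (2017). Attention is all you need. *NeurIPS*.
- Vladymyrov, M., von Oswald, J., Sandler, M. and Ge, R. (2024). Linear transformers are versatile in-context learners. *NeurIPS*.
- von Oswald, J., et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- Wu, L., Zhang, C. and Cao, Y. (2026). Looped transformers with layer normalization provably learn the power method. arXiv:2606.00605.
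- Zhang, B. and Sennrich, R. (2019). Root mean square layer normalization. *NeurIPS*.
- Zhang, C. and Cao, Y. (2026). Transformers efficiently perform in-context logistic regression via normalized gradient descent. arXiv:2605.06609.
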